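\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\LN}{LN}
\DeclareMathOperator{\artanh}{artanh}

\title{Language Models with Prescribed Mixing Time\\ at Every Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zekri et al.\ view a language model with context window $K$ as a Markov chain, bound its rate of convergence, and infer that a higher sampling temperature makes it converge faster. We determine, on the exponential scale, all the ways in which the mixing time can depend on the temperature $\tau$. With logits bounded by $B$, it is at most $\exp(K\log\cosh(B/\tau)+o(K))$. Our main result is that this is essentially the only constraint. For every continuous $\Phi$ with $0\le\Phi(\tau)\le\log\cosh(B/\tau)$ on a compact interval, we construct one transformer, of size independent of $K$, whose mixing time lies between $e^{K(\Phi(\tau)-\epsilon)}$ and $O(Ke^{K\Phi(\tau)})$ at all these temperatures. An arbitrarily small increase in temperature can therefore take a model from the fastest possible mixing to nearly the slowest. The limiting exponents are exactly the nonnegative functions of Baire class one below the envelope. We also find the worst-case exponent for every unembedding matrix, and the exact worst-case order $\sqrt K\cosh^K(B/\tau)$ for two tokens.
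\end{abstract}

\section{Introduction}

A large language model (LLM) with a vocabulary of size $T$ and a context window of length $K$ generates text by running a Markov chain on windows. The mixing time of this chain is the number of tokens after which the prompt has been forgotten. Zekri et al.~\cite{zekri} proved that its transition matrix $\Q$ and stationary distribution $\pi$ satisfy
\begin{equation}\label{eq:source}
|\Q^n(v,w)-\pi(w)|\le(1-2\varepsilon_{\min})^{\lfloor n/K\rfloor-1},
\qquad \varepsilon_{\min}=\min_{v,w}\Q^K(v,w),
\end{equation}
where the minimum is over full windows. From the effect of the temperature on $\varepsilon_{\min}$, and from a toy experiment, they concluded that heating a model accelerates its convergence. They proposed this as an explanation for the loss of coherence at high temperature.

Two questions remain. Since $\varepsilon_{\min}\le T^{-K}$, the bound \eqref{eq:source} needs at least of order $KT^K$ steps to become small, whatever the temperature. What is the best bound under their assumption of a bounded unembedding layer? Moreover, a bound that improves with the temperature need not describe any single model. How can the mixing time of one model vary when only its temperature is changed?

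There has been progress on the first question. Write $\beta=B/\tau$, where $B$ bounds the logits. Doeblin's argument gives a mixing time $O(Ke^{2\beta K})$, as in \cite[Appendix F.2]{kong}. For two tokens, Sk\'orski~\cite{skorski} found the exact worst-case Dobrushin coefficient of $\Q^K$, which gives $O(K^{3/2}\cosh^K\beta)$. He also showed that the majority chain needs $\Omega(\sqrt K\cosh^K\beta)$ steps to change sides. Majority rules were used to create long memory by Bramson and Kalikow~\cite{bk}.

On the second question, the results we know of for language models separate a hot regime from a cold one. This is the case for transformers with unbounded context \cite{blumer} and for Glauber dynamics on masked models \cite{sana}. Mattei and Loureiro~\cite{mattei} showed that the entropy of generated text need not be monotone in the temperature. In other settings, the relaxation time of the mean-field Ising model is monotone \cite{kargin}, whereas Marsan, Sablik and T\"orm\"a~\cite{mst} built a noisy cellular automaton whose ergodicity changes at least twice as the noise varies. That example is the closest in spirit to ours. It concerns an infinite system and does not prescribe a rate of convergence.

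\medskip\noindent\textbf{Main contributions.}
\begin{enumerate}[leftmargin=*,label=\arabic*)]
\item We construct transformers whose mixing exponent is any prescribed continuous function of the temperature below $\log\cosh\beta$, and which mix in $\Theta(K)$ steps wherever this function vanishes (Theorem~\ref{thm:main}). This leads to a characterization of all possible exponents (Corollary~\ref{cor:baire}).
\item We show that the worst-case exponent for a given unembedding matrix is the Chernoff diameter of its next-token distributions. It is at most $\log\cosh\beta$ for every vocabulary size (Proposition~\ref{prop:envelope}).
\item For two tokens, we close the gap of a factor $K$ between the bounds that follow from \cite{skorski} (Theorem~\ref{thm:binary}).
\end{enumerate}

\begin{table}[t]
\centering\small
\begin{tabular}{lclc}
\toprule
\textbf{Work} & \textbf{Vocabulary} & \textbf{Worst-case convergence time} & \textbf{All profiles in $\tau$}\\
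\midrule
Zekri et al.~\cite{zekri} & any & $O(K/\varepsilon_{\min})$, with $\varepsilon_{\min}\le T^{-K}$ & no\\
Doeblin bound, e.g.~\cite{kong} & any & $O(Ke^{2\beta K})$ & no\\
Sk\'orski~\cite{skorski} & $T=2$ & $\Omega(K^{1/2}\cosh^K\beta)$, $O(K^{3/2}\cosh^K\beta)$ & no\\
\midrule
This paper & $T=2$ & $\Theta(K^{1/2}\cosh^K\beta)$ & yes\\
This paper & $T$ even & $e^{O(\sqrt K)}\cosh^K\beta$ & yes\\
\bottomrule
\end{tabular}
\caption{Convergence of models with window $K$ and logits bounded by $B$, for fixed $\beta=B/\tau$.}
\end{table}

\noindent\textbf{Organization of the paper.\quad} Section~\ref{sec:background} fixes the model. Section~\ref{sec:worst} treats the worst case at one temperature. Section~\ref{sec:profiles} states the main result and describes the construction. All proofs are in the appendix.

\section{Background Knowledge}\label{sec:background}

\noindent\textbf{Markov chains.\quad} For a finite ergodic chain $\Q$ with stationary distribution $\pi$, let
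\[
d(t)=\max_v\TV(\Q^t(v,\cdot),\pi),\qquad \bar d(t)=\max_{v,w}\TV(\Q^t(v,\cdot),\Q^t(w,\cdot)),
\]
and $\tmix=\min\{t:d(t)\le1/4\}$. The \emph{overlap} of two distributions is $1-\TV(p,q)=\sum_x\min\{p(x),q(x)\}$. We have $d\le\bar d\le2d$, and $\bar d$ is submultiplicative \cite[Section 4.4]{lp}. Hence, for $\omega\in(0,1]$,
\begin{equation}\label{eq:mix}
\bar d(n)\le1-\omega\ \Longrightarrow\ \tmix\le 3n/\omega,
\qquad\qquad
\bar d(n)>1/2\ \Longrightarrow\ \tmix>n.
\end{equation}

\noindent\textbf{Large language models.\quad} Let $\V$ be a vocabulary of size $T\ge2$. A model $f$ maps each window $w\in\V^K$ to logits $f(w)\in\RR^T$. At temperature $\tau>0$, it samples a token from $\softmax(f(w)/\tau)$, appends it, and deletes the oldest token. We write $\tmix(f,\tau)$ for the mixing time of this chain on $\V^K$. The logits do not depend on $\tau$. The chain of \cite{zekri} also includes shorter prompts as transient states, which changes the mixing time by at most $K$. We always have $\tmix\ge K$, because the last token of the prompt is still present after $K-1$ steps.

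\medskip\noindent\textbf{Transformer model.\quad} We follow \cite{zekri}, with attention taken over positions as usual. The input $\mathbf s_i\in\RR^r$ at position $i$ is the sum of a token embedding and a positional embedding. A layer with one head computes
\[
\mathbf z_i=\LN\Big(\mathbf s_i+\sum_{j=1}^K\alpha_{ij}\W_V\mathbf s_j\Big),\qquad
\mathbf s_i'=\LN\big(\mathbf z_i+\W_2\relu(\W_1\mathbf z_i)\big).
\]
Here $(\alpha_{ij})_j$ is the softmax of the scores $\langle\W_Q\mathbf s_i,\W_K\mathbf s_j\rangle/\sqrt r$, and $\LN$ is the projection onto the Euclidean unit ball. The logits are $\W_U\mathbf h$, where $\mathbf h$ is the average of the final vectors and $\W_U\in\RR^{T\times r}$ is the unembedding matrix. The \emph{size} of a transformer is the largest of its depth, embedding dimension and hidden dimension.

As in \cite{zekri}, only $\W_U$ is constrained. Let $\F_B$ be the class of transformers in which each row of $\W_U$ has Euclidean norm at most $B$. Their logits lie in $[-B,B]$. This class is contained in the class $\|\W_U^\top\|_{2,1}\le B_U$ of \cite{zekri} with $B_U=TB$. For $T=2$ the two classes generate the same chains, as one sees by subtracting the mean row. Our worst-case upper bounds use only $\|\mathbf h\|_2\le1$, so they hold for any depth and number of heads.

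\section{Worst-Case Mixing at One Temperature}\label{sec:worst}

The Chernoff information of two positive distributions is
\[
C(p,q)=\max_{0\le s\le1}\ -\log\sum_xp(x)^sq(x)^{1-s}.
\]
Let $C(\W_U,\tau)$ be its maximum over all $p,q\in\{\softmax(\W_U\mathbf h/\tau):\|\mathbf h\|_2\le1\}$. We call it the \emph{Chernoff diameter}. Adding zero columns to $\W_U$ does not change it.

\begin{prop}[The envelope]\label{prop:envelope}
Let the rows of $\W_U$ have norm at most $B$, and put $\beta=B/\tau$ and $C=C(\W_U,\tau)$.
\begin{enumerate}[label=(\alph*)]
\item Every transformer with unembedding matrix $\W_U$ satisfies $\tmix\le6K\exp(KC+4\beta\sqrt K)$.
\item Some transformer of size $O(r)$, with unembedding matrix $\W_U$ padded by zero columns, satisfies $\tmix\ge e^{KC}/4$.
\item We have $C\le\log\cosh\beta$. If $T$ is even, some $\W_U$ attains equality at every temperature.
\end{enumerate}
\end{prop}

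The exponent $\log\cosh\beta\le\min\{\beta,\beta^2/2\}$ does not involve the vocabulary size. Part (a) rests on the known principle that adaptivity does not improve the Chernoff exponent in classical testing \cite{hayashi}. The model in (b) runs a likelihood ratio test on its window and samples from the winning distribution. For two tokens we can also find the polynomial factor.

\begin{thm}[Exact order for two tokens]\label{thm:binary}
Let $T=2$ and fix $\beta=B/\tau>0$. With constants depending only on $\beta$,
\[
\sup_{f\in\F_B}\tmix(f,\tau)=\Theta\big(\sqrt K\cosh^K\beta\big).
\]
\end{thm}

The new part is the upper bound. After $K$ steps, the laws started from two prompts can have overlap of order $K^{-1/2}\cosh^{-K}\beta$ \cite[Theorems 3 and 4]{skorski}. We show that after $2K$ steps the overlap is always larger than this by a factor of order $K$.

\section{Dependence on the Temperature}\label{sec:profiles}

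\subsection{Main Result: Every Profile Below the Envelope Occurs}

The envelope decreases as the temperature rises. The next theorem shows that an individual model can follow any continuous curve beneath it.

\begin{thm}[Prescribed mixing times]\label{thm:main}
Let $T$ be even, $B>0$, $0<\tau_0<\tau_1$ and $\epsilon>0$. Let $\Phi$ be continuous on $[\tau_0,\tau_1]$, with $0\le\Phi(\tau)\le\log\cosh(B/\tau)$. There are constants $A$ and $K_0$, independent of $T$, with the following property. For every $K\ge K_0$, there is a one-head transformer $f\in\F_B$ with window $K$ and size at most $A$ such that
\[
e^{K(\Phi(\tau)-\epsilon)}\ \le\ \tmix(f,\tau)\ \le\ AK\,e^{K\Phi(\tau)}
\qquad\text{for all }\tau\in[\tau_0,\tau_1].
\]
\end{thm}

A function is of \emph{Baire class one} if it is a pointwise limit of continuous functions. If the size may grow with $K$, we obtain a complete description.

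\begin{cor}[All mixing exponents]\label{cor:baire}
Let $T$ be even and $\Phi:(0,\infty)\to\RR$. There are models $f_K\in\F_B$ with window $K$ such that
\[
\lim_{K\to\infty}\frac1K\log\tmix(f_K,\tau)=\Phi(\tau)\qquad\text{for every }\tau>0
\]
if and only if $\Phi$ is of Baire class one and $0\le\Phi(\tau)\le\log\cosh(B/\tau)$ for every $\tau$.
\end{cor}

These results have three consequences for the reading of \eqref{eq:source}.
\begin{enumerate}[leftmargin=*]
\item \textbf{Heating can cause the largest possible slowdown.\quad} Fix $\tau<\tau'$, however close. One model can mix in $\Theta(K)$ steps at $\tau$ and need $e^{-\epsilon K}\cosh^K(B/\tau')$ steps at $\tau'$. The first order is the smallest possible, and the second exponent is within $\epsilon$ of the largest.
\item \textbf{There need be no single critical temperature.\quad} Given two disjoint compact sets of temperatures, one model can have the first behavior on one set and the second on the other.
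\item \textbf{Neither $\varepsilon_{\min}$ nor the entropy detects this.\quad} In our models, every next-token distribution puts mass $(1+\tanh\beta)/T$ on each token in one half of the vocabulary, and $(1-\tanh\beta)/T$ on each of the others. So $\varepsilon_{\min}=((1-\tanh\beta)/T)^K$ and the entropy per token both increase strictly with $\tau$, and neither depends on $\Phi$.
\end{enumerate}

\subsection{A Model That Reads Its Own Temperature}\label{sec:model}

\noindent\textbf{Signs.\quad} Give half of the tokens the sign $+1$ and the others the sign $-1$. The row of $\W_U$ for a token is $B\mathbf e_1^\top$ times its sign. The network outputs $\mathbf h=a\mathbf e_1$, where the \emph{decision} $a\in\{\pm1\}$ depends only on the signs in the window. The generated signs then satisfy
\begin{equation}\label{eq:noise}
x_t=a_t\xi_t,\qquad \xi_1,\xi_2,\ldots\in\{\pm1\}\text{ i.i.d.\ with mean }\theta=\tanh(B/\tau).
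\end{equation}
We use $\theta$ in place of $\tau$. It ranges over an interval $[\theta_0,\theta_1]\subset(0,1)$, and we write $\phi(\theta)=\Phi(\tau)$. The rate function for the lower tail of the noise is
\[
I_\theta(z)=\frac{1+z}2\log\frac{1+z}{1+\theta}+\frac{1-z}2\log\frac{1-z}{1-\theta}\quad(-1\le z\le\theta),
\qquad I_\theta(z)=0\quad(z>\theta).
\]
It is nonincreasing in $z$, and $I_\theta(0)=\log\cosh(B/\tau)\ge\phi(\theta)$.

\medskip\noindent\textbf{Statistics.\quad} The construction uses small constants $\eta,\delta>0$ and a finite grid $Y\subset[\theta_0,\theta_1]$, chosen in Appendix~\ref{app:param}. Put
\[
L=\lceil\delta^3K\rceil,\qquad M=K-L,\qquad S_t=x_{t-M+1}+\dots+x_t.
\]
The window at time $t$ determines $S_t,S_{t-1},\dots,S_{t-L}$. Let
\[
D_t=\{i:\ t-L<i\le t,\ x_{i-1}=-1\}.
\]
The \emph{reading} $\hat\theta_t$ is the point of $Y$ nearest to the average of $x_i$ over $i\in D_t$. We take the smaller point in a tie, and $\min Y$ if $D_t$ is empty. We say that
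\begin{align*}
&\text{the \emph{gate is open} at time $t$} &&\text{if } I_{\hat\theta_t}(S_t/M)\ge\phi(\hat\theta_t)-3\eta,\\
&\text{the time $t$ is \emph{fast}} &&\text{if } S_{t-j}-S_t\ge\delta L\text{ for some }1\le j\le L.
\end{align*}

\noindent\textbf{Decision rule.\quad} Each time $t$ is in the first of the following modes whose condition holds.
\begin{center}
\begin{tabular}{lll}
\toprule
\textbf{Mode} & \textbf{Condition} & \textbf{Decision}\\
\midrule
collapse & $S_{t-j}\le\delta K$ for some $0\le j\le L$ & $a_{t+1}=-1$\\
drain & the gate is open and $t$ is not fast & $a_{t+1}=-x_t$\\
rest & always & $a_{t+1}=+1$\\
\bottomrule
\end{tabular}
\end{center}

\noindent\textbf{Intuition.\quad} The chain has a positive phase, in which it rests, and a negative phase, in which it collapses. Outside the collapse mode, a negative sign is always followed by the decision $+1$. The signs indexed by $D_t$ are then direct samples of the noise, and $\hat\theta_t$ measures the temperature. With a correct reading, the gate opens after a fluctuation of probability about $e^{-K\phi(\theta)}$. Draining then lowers $S_t$ until the chain collapses.

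The difficulty is that a slightly wrong reading may open the gate at once, and such readings are far more likely than $e^{-K\phi(\theta)}$. This is why draining stops at fast times. Under this speed limit, the model can do little more than replace the negative signs that leave its window. A large fall in $S_t$ must then come from one of two sources. Either the reading is wrong for many window lengths, or the noise itself has produced almost the whole fall, possibly spread over several windows. We show that neither is cheaper than the intended route.

\section{Conclusion}

For the chain introduced in \cite{zekri}, a bound on the unembedding layer gives the mixing exponent the envelope $\log\cosh(B/\tau)$. It imposes no further relation between the exponents at any finite set of temperatures. A theorem that heating accelerates mixing must therefore use some other property of the model. Our examples are designed, not trained, and their inner weights grow with $K$, as the class of \cite{zekri} permits. We do not determine which profiles survive when all weights are bounded, nor the subexponential factor in Proposition~\ref{prop:envelope} for $T>2$.

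\clearpage
\appendix
\noindent{\LARGE\bfseries Appendix}

\paragraph{Roadmap.} Appendix~\ref{app:not} lists notations and standard inequalities. Appendix~\ref{app:transformer} turns decision rules into transformers. Appendix~\ref{app:proofs} proves the results in the order in which they were stated. The proof of Theorem~\ref{thm:main} does not depend on Section~\ref{sec:worst}.

\section{Notations}\label{app:not}

Intervals of times consist of integers. For a sequence $x$ and a finite set $J$, we write $x(J)=\sum_{i\in J}x_i$ and $J-m=\{i-m:i\in J\}$. In particular,
\begin{equation}\label{eq:slide}
S_t-S_s=x((s,t])-x((s,t]-M)\qquad(s\le t).
\end{equation}
We use the following standard inequalities.
\begin{itemize}[leftmargin=*]
\item \emph{Hoeffding--Azuma.} A sum of $n$ martingale differences, each conditionally confined to an interval of length $2$, is at least $u>0$ with probability at most $e^{-u^2/(2n)}$. The same holds for a centered sum of $n$ signs sampled without replacement \cite{hoeffding}.
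\item \emph{Kolmogorov.} If a martingale $(Z_j)$ starts at $0$ and its increments have variance at most $1$, then $\PP(\max_{j\le n}|Z_j|>u)\le n/u^2$.
\item \emph{Chernoff.} For the noise in \eqref{eq:noise} and a fixed set $U$ of $M$ indices, $\PP(\xi(U)\le zM)\le e^{-MI_\theta(z)}$. This remains true if some of the $\xi_i$ are replaced by $+1$.
\end{itemize}

\section{Decision Rules as Transformers}\label{app:transformer}

We use a small programming language in the spirit of \cite{rasp}. A \emph{register} assigns a real number to every window $w$ and position $i\in[1,K]$. A \emph{program} is a list of registers, each of one of three types:
\begin{enumerate}[label=(\roman*)]
\item a function of the token $w_i$, or a function of $i$;
\item the average of an earlier register over a prescribed nonempty interval of positions $[l_i,l_i']$;
\item the indicator that a prescribed affine combination of earlier registers at position $i$ is nonnegative.
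\end{enumerate}
The program \emph{computes} $g:\V^K\to\{0,1\}$ if its last register has type (iii) and equals $g(w)$ at every position. Boolean operations have type (iii). A disjunction over positions is an average followed by a threshold.

\begin{lem}\label{lem:program}
Suppose that a program with $n$ registers computes $g$, and let $\mathbf h_0,\mathbf h_1$ lie in the unit ball of $\RR^r$. There is a one-head transformer of size $O(n+r)$ whose final vectors on input $w$ all equal $(\mathbf h_{g(w)},0)$.
\end{lem}

\begin{proof}
First omit the normalizations. Reserve $r$ output coordinates, a coordinate equal to $1$, and a coordinate for each register. The embeddings supply the registers of type (i). Each other register is written by its own layer into its coordinate, which is initially zero. Unused blocks have zero weights.

For type (ii), let $\lambda$ be large, and include $\lambda^{i}$, $\lambda^{-i}$, $\lambda^{-l_i'-1/2}$ and $\lambda^{l_i-1/2}$ in the embedding of position $i$. The score
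\[
-\lambda^{j-l_i'-1/2}-\lambda^{l_i-j-1/2}
\]
is then bilinear in the vectors at positions $i$ and $j$. As $\lambda\to\infty$, it tends to $0$ for $j\in[l_i,l_i']$ and to $-\infty$ otherwise. So attention computes the average to any desired accuracy.

For type (iii), the exact affine combination $y$ takes finitely many values. Choose $c>0$ so that none lies in $(-3c,0)$. Then $\relu(y'/c+2)-\relu(y'/c+1)=\mathbf 1\{y\ge0\}$ whenever $|y'-y|\le c$. By induction along the list, all registers of type (iii) are computed exactly once $\lambda$ is large enough.

Now multiply the embeddings by a small $\alpha>0$, and all query and key matrices by $1/\alpha$. This multiplies every intermediate vector by $\alpha$. For small $\alpha$ they all lie in the unit ball, so restoring $\LN$ changes nothing. Finally, a feed-forward block can add any linear function of its input, since $\mathbf z=\relu(\mathbf z)-\relu(-\mathbf z)$. Let one more block subtract its input and add $(\mathbf h_0+g(w)(\mathbf h_1-\mathbf h_0),0)$. This vector is linear in the coordinates $\alpha$ and $\alpha g(w)$, and it is fixed by $\LN$.
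\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:envelope}}

Let $p,q$ be two possible next-token distributions. The difference $D$ of their scaled logits satisfies $|D|\le2\beta$. For $s\in[0,1]$, put $Z_s=\sum_xp(x)^sq(x)^{1-s}$ and $\tilde p=p^sq^{1-s}/Z_s$. Then
\begin{equation}\label{eq:tilt}
p=\frac{\tilde p\,e^{(1-s)D}}{\EE_{\tilde p}\,e^{(1-s)D}},\qquad
q=\frac{\tilde p\,e^{-sD}}{\EE_{\tilde p}\,e^{-sD}}.
\end{equation}

\noindent\textbf{Step 1: Upper bound.} Take $s$ minimizing $Z_s$. Differentiating in $s$ gives $\EE_{\tilde p}\log(p/q)=0$. So $\log(\tilde p/p)$ and $\log(\tilde p/q)$ both have mean $-\log Z_s=C(p,q)\le C$ under $\tilde p$. By \eqref{eq:tilt}, their variances are at most $4\beta^2$.

Fix windows $v,w$. Generate $y\in\V^K$ token by token, drawing $y_i$ from the distribution $\tilde p$ associated with the next-token distributions after $vy_{<i}$ and $wy_{<i}$. Let $R$ be the law of $y$. Under $R$, the variable $\log(R(y)/\Q^K(v,y))$ is at most $KC$ plus a martingale with variance at most $4\beta^2K$. By Chebyshev's inequality, it exceeds $KC+4\beta\sqrt K$ with probability at most $1/4$. The same holds for $w$. Summing over the words for which neither excess occurs,
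\[
\sum_y\min\{\Q^K(v,y),\Q^K(w,y)\}\ge\tfrac12e^{-KC-4\beta\sqrt K}.
\]
Part (a) follows from \eqref{eq:mix}.

\medskip\noindent\textbf{Step 2: Lower bound.} We may assume $C>0$. Let $p,q$ attain the diameter and put $\ell=\log(p/q)$. The model uses $p$ if $\sum_i\ell(w_i)\ge0$, and $q$ otherwise. This is a program with three registers, so Lemma~\ref{lem:program} applies.

Start from a window filled with a token that maximizes $\ell$. Until the sum first becomes negative, the generated tokens are i.i.d.\ with law $p$. Replacing the remaining initial tokens by such samples can only lower the sum. Hence the first negative sum occurs at a given time with probability at most
\begin{equation}\label{eq:exit}
p^{\otimes K}\Big(\sum_i\ell(y_i)\le0\Big)\le\min_sZ_s^K=e^{-KC}.
\end{equation}
The symmetric statement holds from a window filled with a minimizer of $\ell$. Thus $\bar d(t)\ge1-2te^{-KC}$. Since $\bar d(\tmix)\le1/2$, part (b) follows.

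\medskip\noindent\textbf{Step 3: The diameter.} Assume $p\ne q$, let $s\in(0,1)$, and write $\EE_{\tilde p}D=2\beta\tanh\lambda$. By convexity, replacing $D$ by the variable on $\{\pm2\beta\}$ with the same mean increases its exponential moments. So $\EE_{\tilde p}\,e^{tD}\le\cosh(\lambda+2\beta t)/\cosh\lambda$ for all real $t$. With $\psi=\log\cosh$, \eqref{eq:tilt} gives
\[
-\log Z_s\le s\,\psi(\lambda+2\beta(1-s))+(1-s)\,\psi(\lambda-2\beta s)-\psi(\lambda)=\int G\,\psi''.
\]
By Taylor's formula, $G$ is a tent function with base of length $2\beta$ and height $2\beta s(1-s)\le\beta/2$. For $0\le u\le\beta/2$, the set $\{G>u\}$ is an interval of length at most $2(\beta-2u)$. The integral of $\psi''=\cosh^{-2}$ over an interval of length $2c$ is at most $2\tanh c$. Therefore
\[
-\log Z_s\le\int_0^{\beta/2}2\tanh(\beta-2u)\,du=\log\cosh\beta.
\]
The matrix of Section~\ref{sec:model} gives equality, with $\mathbf h=\pm\mathbf e_1$ and $s=1/2$. \qed

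\subsection{Proof of Theorem~\ref{thm:binary}}

Identify $\V$ with $\{\pm1\}$ and put $\theta=\tanh\beta$. Every next-token distribution has mean in $[-\theta,\theta]$. Let $\nu_\pm(b)=e^{\pm\beta b}/(2\cosh\beta)$ be the two extreme ones. For $(p,q)=(\nu_+,\nu_-)$, the probability in \eqref{eq:exit} is at most
\[
\binom K{\lfloor K/2\rfloor}(2\cosh\beta)^{-K}\sum_{j\ge0}e^{-\beta j}=O(K^{-1/2}\cosh^{-K}\beta).
\]
Step 2 above then gives the lower bound. The model is the majority chain, as in \cite{skorski}. We now prove the upper bound.

\medskip\noindent\textbf{Step 1: A test at every time.} Run independent copies $W^+,W^-$ of the chain from any two windows. Let $\omega$ be the overlap of their laws at time $2K$, and choose $\mathcal A\subset\V^K$ with $\omega=\PP(W^+_{2K}\notin\mathcal A)+\PP(W^-_{2K}\in\mathcal A)$. Put $\mathcal A_t=\{w:\Q^{2K-t}(w,\mathcal A)\ge1/2\}$. The strong Markov property gives
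\begin{equation}\label{eq:alltimes}
\PP(\exists t\le2K:W_t^+\notin\mathcal A_t)+\PP(\exists t\le2K:W_t^-\in\mathcal A_t)\le2\omega.
\end{equation}

\noindent\textbf{Step 2: Hidden independent signs.} We use the simulation idea of \cite{kov}. Fix $t\in[K,2K]$, and let $(v,w)=(W^+_{t-K},W^-_{t-K})$. For a word $y$ and $i\le K$, let $m_+,m_-$ be the means of the next token after $vy_{<i}$ and $wy_{<i}$. For $b\in\{\pm1\}$, let $\Gamma_i(\cdot\mid b)$ be the law on $\{\pm1\}$ with mean
\[
\frac{m_++m_-}2+b\,\frac{m_+-m_-}{2\theta}.
\]
This number has absolute value at most $\max\{|m_+|,|m_-|\}/\theta\le1$. If $b$ has law $\nu_\pm$, the output of $\Gamma_i$ has mean $m_\pm$.

When $W^\pm$ generates the $i$-th token $y_i$ of $W_t^\pm$, use fresh randomness to draw a sign $b_i^{t,\pm}$, equal to $b$ with probability proportional to $\nu_\pm(b)\Gamma_i(y_i\mid b)$. Do this for every $t\in[K,2K]$. Given $(v,w)$, the pair $(b^{t,\pm},W_t^\pm)$ takes the value $(b,y)$ with probability
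\begin{equation}\label{eq:hidden}
\nu_\pm^{\otimes K}(b)\prod_{i=1}^K\Gamma_i(y_i\mid b_i).
\end{equation}
The product is the same for both chains, and it sums to $1$ over $y$.

Let $\mathcal G_t$ be generated by all of $W^-$, and by $W^+$ and its hidden signs up to time $t$. Each hidden sign of $W^+$ drawn at time $t+1$ has conditional law $\nu_+$ given $\mathcal G_t$. So for $K\le t<t+j\le2K$, the last $j$ signs of $b^{t+j,+}$ are i.i.d.\ with law $\nu_+$ given $\mathcal G_t$. The same holds with the roles of the chains exchanged.

\medskip\noindent\textbf{Step 3: Errors that rarely occur together.} Choose an integer $j_0\ge4/\theta$ with $\sum_{j\ge j_0}2e^{-\theta^2j/32}\le1/2$. Let $\mathcal B$ consist of the words $b\in\{\pm1\}^K$ whose sum is $0$ or $1$, and whose suffixes of each length $j\ge j_0$ have sum in $[-\theta j/2,\theta j/2]$. In a uniform word with sum $0$ or $1$, a suffix sum has mean in $[0,1]$. By Hoeffding's inequality, the condition at $j$ fails with probability at most $2e^{-\theta^2j/32}$. Hence $|\mathcal B|\ge\frac12\binom K{\lfloor K/2\rfloor}$. Define
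\[
E_t^+=\{W_t^+\notin\mathcal A_t,\ b^{t,+}\in\mathcal B\},\qquad
E_t^-=\{W_t^-\in\mathcal A_t,\ b^{t,-}\in\mathcal B\}.
\]
By \eqref{eq:hidden}, for some $c=c(\beta)>0$,
\[
\PP(E_t^+)+\PP(E_t^-)\ge\sum_{b\in\mathcal B}\min_\pm\nu_\pm^{\otimes K}(b)\ge|\mathcal B|\,e^{-\beta}(2\cosh\beta)^{-K}\ge cK^{-1/2}\cosh^{-K}\beta.
\]
Also $E_t^+\in\mathcal G_t$, and Step 2 gives $\PP(E^+_{t+j}\mid\mathcal G_t)\le e^{-\theta^2j/8}$ for $j\ge j_0$.

Restrict $t$ to the values $K,K+j_0,K+2j_0,\ldots$ in $[K,2K]$, of which there are at least $K/j_0$. Given $E_t^+$, with probability at least $1/2$ no later event of this family occurs. Decomposing according to the last one that occurs, we get $\PP(\bigcup_tE_t^+)\ge\frac12\sum_t\PP(E_t^+)$, and likewise for $E_t^-$. So \eqref{eq:alltimes} yields $\omega\ge\frac c{4j_0}\sqrt K\cosh^{-K}\beta$. We conclude by \eqref{eq:mix} with $n=2K$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

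\paragraph{Overview of the proof.} We first fix the parameters and show that wrong readings are exponentially rare. For the lower bound, we trace any large fall of $S_t$ back to the noise that caused it. For the upper bound, we tilt the noise for $M$ steps to open the gate, follow the chain to the negative phase, and couple it there. We finish by writing the decision rule as a program.

\subsubsection{Parameters and Accuracy of the Reading}\label{app:param}

Put $\eta=\epsilon/10$, $\Lambda=1+I_{\theta_1}(0)$ and $q_0=(1-\theta_1)/2$. Note that $\phi(\theta)\le I_\theta(0)<\Lambda$. By uniform continuity, there is $\gamma\in(0,1)$ such that
\begin{equation}\label{eq:modulus}
|I_y(z)-I_{y'}(z')|\le\eta\quad\text{and}\quad|\phi(y)-\phi(y')|\le\eta
\end{equation}
whenever $y,y'\in[\theta_0,\theta_1]$ and $z,z'\ge-1$ satisfy $|y-y'|\le\gamma$ and $|z-z'|\le\gamma$. Choose $Y$ so that every point of $[\theta_0,\theta_1]$ is within $\gamma/2$ of $Y$. Put
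\[
\kappa=\frac{\gamma^2q_0^2}{200},\qquad
\delta=\min\Big\{\frac{\gamma\kappa}{100\Lambda},\ \frac\eta\Lambda\Big\}.
\]
From now on $K$ is large. The threshold for $K$ and all implicit constants are independent of $\theta$ and of the initial window. In particular, $M\ge K/2$, $L\le\delta K/2$, $6L\le\gamma M$ and $4L\le\delta^2K/2$. Let $\Hist_t$ denote the history up to time $t$.

Call a time $t\ge L$ \emph{misleading} if $D_t=\emptyset$ or $\big|\xi(D_t)/|D_t|-\theta\big|>\gamma/4$. This event is in $\Hist_t$.

\begin{lem}\label{lem:reading}
For $t\ge L$, we have $\PP(t\text{ is misleading}\mid\Hist_{t-L})\le e^{-\kappa L}$. If $t$ is not misleading and $[t-L,t)$ contains no collapse time, then $|\hat\theta_t-\theta|\le\gamma$.
\end{lem}

\begin{proof}
Each new sign is negative with conditional probability at least $q_0$. So, given $\Hist_{t-L}$, the variable $|D_t|$ stochastically dominates a binomial with parameters $L-1$ and $q_0$. It is below $q_0L/2$ with probability at most $e^{-q_0^2L/4}$. If $|D_t|\ge q_0L/2$ and $t$ is misleading, then
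\[
\Big|\sum_{t-L<i\le t}\mathbf 1\{x_{i-1}=-1\}(\xi_i-\theta)\Big|>\gamma q_0L/8.
\]
By the Hoeffding--Azuma inequality, this has probability at most $2e^{-\gamma^2q_0^2L/128}$. The two bounds sum to at most $e^{-\kappa L}$.

If there is no collapse time in $[t-L,t)$, then $a_i=1$ and $x_i=\xi_i$ for all $i\in D_t$. If $t$ is not misleading, their average is within $\gamma/4$ of $\theta$, and so within $3\gamma/4$ of $Y$. Hence $|\hat\theta_t-\theta|\le\gamma$.
\end{proof}

\subsubsection{Lifetime of the Positive Phase}

Assume here that $\phi(\theta)>\epsilon$. Choose $z\in(0,\theta)$ with $I_\theta(z)=\phi(\theta)-6\eta$. Since $I_\theta(0)-I_\theta(z)\ge6\eta$, \eqref{eq:modulus} gives $z>\gamma$, and so $zM>\delta K$. Start from a window of positive tokens, and set $x_i=a_i=\xi_i=1$ for all $i\le0$. Let
\[
\rho=\min\{t\ge1:S_t\le zM\}.
\]

\begin{lem}\label{lem:lifetime}
For every $t\ge1$, we have $\PP(\rho=t)\le e^{-K(\phi(\theta)-9\eta)}$.
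\end{lem}

\begin{proof}
\textbf{Step 1: Draining requires a misleading time.} No time before $\rho$ is a collapse time. If $s\in[L,\rho)$ is not misleading, Lemma~\ref{lem:reading} and \eqref{eq:modulus} give
\[
I_{\hat\theta_s}(S_s/M)\le I_{\hat\theta_s}(z)\le\phi(\theta)-5\eta\le\phi(\hat\theta_s)-4\eta,
\]
so the gate is closed. Thus every drain time in $[L,\rho)$ is misleading.

\medskip\noindent\textbf{Step 2: Moving an interval into the past.} Suppose that $\rho=t$. Let $J=(b,e]$ be an interval with $e\le t$ and $|J|\le L$. If all decisions in $J$ are $+1$, then $x(J)=\xi(J)$. Otherwise let $i$ be the last index in $J$ with $a_i=-1$. Then $i\ge1$ and $i-1$ is a drain time. It is not fast, so $S_{i-1}-S_b>-\delta L$, and hence $S_i-S_b\ge-\delta L-2$. By \eqref{eq:slide},
\begin{equation}\label{eq:move}
x(J)\ \ge\ \xi((i,e])+x((b,i]-M)-(\delta L+2).
\end{equation}
A \emph{move at $i$} consists of collecting the indices $(i,e]$ and replacing $J$ by $(b,i]-M$. When $J$ has no negative decision, we collect all of $J$ and discard it.

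Partition $(t-M,t]$ into $m=\lceil M/L\rceil$ intervals with lengths in $[L/2,L]$. Their translates by $0,-M,-2M,\ldots$ partition $(-\infty,t]$. Call these translates \emph{cells}. Process the $m$ intervals one after another, making moves on each until it is discarded. At every stage the current interval lies in one cell, and distinct moves occur in distinct cells. Put
\[
k=\Big\lceil\frac{\Lambda K}{\kappa L}\Big\rceil,\qquad n=3k+1.
\]
The integers $m,k,n$ are bounded independently of $K$, and $nL\le7\Lambda K/\kappa$.

\medskip\noindent\textbf{Step 3: At least $n$ moves.} The first $n$ moves occur at positive indices in $(t-nM,t]$. Sort these as $i_1<\dots<i_n$. Two whole cells lie between $i_j$ and $i_{j+3}$, so $i_{j+3}-i_j>L$. Thus
\[
i_4-1,\ i_7-1,\ \dots,\ i_{3k+1}-1
\]
are $k$ drain times in $[L,\rho)$, more than $L$ apart. All are misleading by Step 1. For a fixed choice of $k$ such times, successive conditioning in Lemma~\ref{lem:reading} bounds the probability that all are misleading by $e^{-\kappa Lk}$. So this case has probability at most $(nK)^ke^{-\Lambda K}$.

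\medskip\noindent\textbf{Step 4: Fewer than $n$ moves.} Let $U$ be the set of collected indices. It contains exactly one translate of each index of $(t-M,t]$ by a multiple of $M$, so $|U|=M$. It is a union of at most $m+n$ intervals in $(t-nM,t]$, so there are only $K^{O(1)}$ possible sets $U$. Summing \eqref{eq:move} over the moves gives
\[
\xi(U)\le S_t+n(\delta L+2)\le zM+8\Lambda\delta K/\kappa\le(z+\gamma)M.
\]
For each fixed set $U$, the Chernoff bound and \eqref{eq:modulus} show that this has probability at most
\[
e^{-MI_\theta(z+\gamma)}\le e^{-M(\phi(\theta)-7\eta)}\le e^{-K(\phi(\theta)-8\eta)},
\]
where we used $L\Lambda\le\eta K$. A union bound over the two cases gives $\PP(\rho=t)\le K^{O(1)}e^{-K(\phi(\theta)-8\eta)}$, which proves the lemma.
\end{proof}

\subsubsection{Reaching the Negative Phase}

Now let $\theta$ and the initial window be arbitrary. Put
\[
N=(\lceil2/\delta^2\rceil+3)K,\qquad h=8\sqrt N,\qquad \sigma=\min\{t\ge M:S_t\le\delta K\}.
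\]
Note that $h=O(\sqrt K)$, whereas $L$ is of order $K$. Let $E\in\Hist_\sigma$ be the event that $\sigma\le N$ and
\begin{equation}\label{eq:floor}
x(J)\ge-\theta|J|-h\qquad\text{for every interval }J\subset(0,\sigma].
\end{equation}

\begin{lem}\label{lem:descent}
We have $\PP(E)\ge\frac12e^{-K\phi(\theta)}$.
\end{lem}

\begin{proof}
\textbf{Step 1: Change of measure.} In this proof, define $z\in[0,\theta]$ by $I_\theta(z)=\max\{\phi(\theta)-\eta,0\}$. Let $\mu_i=z$ if $K<i\le\min\{K+M,\sigma\}$, and $\mu_i=\theta$ otherwise. This sequence is predictable. Let $\tilde\PP$ be the law under which $\xi_i$ has conditional mean $\mu_i$, with the same decision rule. Let $G$ be the event that no time in $[2K,N]$ is misleading and that
\begin{equation}\label{eq:good}
\Big|\sum_{i\in J}(x_i-a_i\mu_i)\Big|\le h,\qquad\Big|\sum_{i\in J}(\xi_i-\mu_i)\Big|\le h
\qquad\text{for every interval }J\subset(0,N].
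\end{equation}
By Kolmogorov's inequality with $u=h/2$, each half of \eqref{eq:good} fails with $\tilde\PP$-probability at most $1/16$. The noise after time $K+M=2K-L$ is not tilted, so Lemma~\ref{lem:reading} applies under $\tilde\PP$ at all times $t\ge2K$. Hence $\tilde\PP(G)\ge1/2$.

A tilted step contributes $I_\theta(z)+(\artanh z-\artanh\theta)(\xi_i-z)$ to $\log(d\tilde\PP/d\PP)$. If $z=\theta$, the total is zero. Otherwise, on $G$ it is at most $K(\phi(\theta)-\eta)+h\artanh\theta_1\le K\phi(\theta)$. Thus $\PP(G)\ge\frac12e^{-K\phi(\theta)}$.

Since $a_i\mu_i\ge-\theta$, \eqref{eq:good} implies \eqref{eq:floor} when $\sigma\le N$. It remains to show that $\sigma\le N$ on $G$. Suppose instead that $G$ holds and $\sigma>N$. Then $[K,N]$ contains no collapse time.

\medskip\noindent\textbf{Step 2: Sums over intervals.} For $i\in(K,N]$ we have $a_i\ge-x_{i-1}$, with equality if $i-1$ is a drain time. Let $J\subset(K,N]$ be an interval on which $\mu_i$ has a constant value $\mu\in[0,1]$. By \eqref{eq:good},
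\[
x(J)\ge-\mu\,x(J-1)-h\ge-\mu\,x(J)-2-h,
\]
so $x(J)\ge-h-2$. Every interval in $(K,N]$ splits into at most two such intervals. Therefore
\begin{equation}\label{eq:nonneg}
x(J)\ge-3h\qquad\text{for every interval }J\subset(K,N].
\end{equation}
When $a_i=-x_{i-1}$ throughout $J$, the same computation applies in the other direction. It gives
\begin{equation}\label{eq:drain}
x(J)\le h+2\qquad\text{if $J\subset(2K,N]$ is an interval and $J-1$ consists of drain times.}
\end{equation}

\noindent\textbf{Step 3: The effect of an open gate.} Let $2K\le u\le v\le\min\{u+M,N\}$, and suppose that the gate is open throughout $[u,v)$. We claim that some $F\ge0$ satisfies
\begin{equation}\label{eq:progress}
S_v\le S_u+3L-\delta F,\qquad x((u,v])\le F+2L.
\end{equation}
Cut $(u,v]$ into pieces from right to left. While the remaining interval $(u,t]$ has length at least $L$, proceed as follows.
\begin{itemize}[leftmargin=*]
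\item If $t$ is fast, remove a piece $(t-j,t]$ with $j\le L$ and $S_t-S_{t-j}\le-\delta L\le-\delta j$. Its length is at least $\delta L/2$, because $S$ changes by at most $2$ in a step.
\item If $t$ is not fast, let $s$ be the last fast time in $[u,t)$, or $s=u$ if there is none. Remove $(s,t]$. All times strictly between $s$ and $t$ are drain times, so $x((s,t])\le h+3$ by \eqref{eq:drain}. By \eqref{eq:slide} and \eqref{eq:nonneg}, $S_t-S_s\le5h$.
\end{itemize}
There are at most $2\delta^{-4}$ pieces of the first kind. After a piece of the second kind, the procedure stops or removes one of the first kind. So the pieces of the second kind contribute at most $O(h)\le L$ to each of $S_v-S_u$ and $x((u,v])$. The final remainder has length less than $L$. It contributes at most $2L$ to the first quantity and $L$ to the second. This proves \eqref{eq:progress}, with $F$ the total length of the pieces of the first kind.

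\medskip\noindent\textbf{Step 4: The gate stays open.} Let $v\in[2K,N]$ satisfy $S_v\le zM+6L$. Then $S_v/M\le z+\gamma$. By Lemma~\ref{lem:reading} and \eqref{eq:modulus},
\[
I_{\hat\theta_v}(S_v/M)\ge I_{\hat\theta_v}(z+\gamma)\ge I_\theta(z)-\eta\ge\phi(\theta)-2\eta\ge\phi(\hat\theta_v)-3\eta,
\]
so the gate is open at $v$.

Suppose that $2K\le u\le N-M$ and $S_u\le zM+3L$. By induction on $v$, using the first inequality in \eqref{eq:progress}, we have $S_v\le zM+6L$ and an open gate for all $v\in[u,u+M]$. At $v=u+M$, the second inequality gives $\delta K<S_v=x((u,v])\le F+2L$. Hence
\[
S_{u+M}\le S_u+3L-\delta(\delta K-2L)\le S_u-\delta^2K/2.
\]
In particular, $S_{u+M}\le zM+3L$ again.

By \eqref{eq:good}, $S_{K+M}\le zM+h$, and so $S_{2K}\le zM+3L$. We can therefore apply the last display $\lceil2/\delta^2\rceil$ times, starting at $u=2K$. This gives a time $t\in[2K,N]$ with $S_t\le S_{2K}-K\le0$, contradicting $\sigma>N$.
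\end{proof}

Call a window \emph{deep} if each of its suffixes of length at most $M$ has sum of signs at most $\delta K/2$.

\begin{lem}\label{lem:deep}
There is a constant $c>0$ such that, from any initial window, the window at time $N+K$ is deep with probability at least $c\,e^{-K\phi(\theta)}$.
\end{lem}

\begin{proof}
Condition on $\Hist_\sigma$, on the event $E$. Under $\PP$, the later noise is i.i.d.\ with mean $\theta$. Put $Z_j=\sum_{i=1}^j(\xi_{\sigma+i}-\theta)$, and consider the event
\begin{equation}\label{eq:escape}
Z_L\ge2h\qquad\text{and}\qquad|Z_j-Z_L|\le h\quad\text{for }L\le j\le N+K.
\end{equation}
The two conditions are independent. The ratio $h/\sqrt L$ is bounded and the noise has variance at least $1-\theta_1^2$. So the Berry--Esseen theorem bounds the probability of the first condition below by a positive constant. The second has probability at least $31/32$ by Kolmogorov's inequality. In view of Lemma~\ref{lem:descent}, it suffices to show that \eqref{eq:escape} makes the window at time $N+K$ deep.

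We claim that $\sigma+j$ is a collapse time for $0\le j\le N+K$. For $j\le L$ this follows from $S_\sigma\le\delta K$. Let $j>L$, and assume the claim for smaller values. Then $x_{\sigma+i}=-\xi_{\sigma+i}$ for $1\le i\le j$. If $j\le M$, then \eqref{eq:slide}, \eqref{eq:floor} and $Z_j\ge h$ give
\[
S_{\sigma+j}=S_\sigma-\theta j-Z_j-x((\sigma-M,\sigma-M+j])\le S_\sigma-Z_j+h\le\delta K.
\]
Also, by \eqref{eq:escape}, every interval $J\subset(\sigma+L,\sigma+j]$ has $x(J)\le2h$. So if $j>M$, then $S_{\sigma+j}\le L+2h\le\delta K$. This proves the claim.

At time $N+K$, the last $M$ indices all exceed $N+L\ge\sigma+L$. Every suffix of length at most $M$ therefore has sum at most $2h\le\delta K/2$.
\end{proof}

\subsubsection{Concluding the Proof}

\noindent\textbf{Step 1: Lower bound.} There is nothing to prove if $\phi(\theta)\le\epsilon$. Otherwise let $t_*=\lfloor e^{K(\phi(\theta)-\epsilon)}\rfloor$. From a positive window, Lemma~\ref{lem:lifetime} gives
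\[
\PP(S_{t_*}\le0)\le\PP(\rho\le t_*)\le e^{-\eta K}.
\]
From a negative window, set $\xi_i=1$ for $i\le0$. Up to the first time $t$ with $S_t>0$, we have $x_i=-\xi_i$, so at that time $\xi((t-M,t])<0$. The Chernoff bound gives
\[
\PP(S_{t_*}>0)\le t_*e^{-MI_\theta(0)}\le t_*e^{-K(\phi(\theta)-\eta)}\le e^{-\eta K}.
\]
Hence $\bar d(t_*)>1/2$, and $\tmix\ge t_*+1$ by \eqref{eq:mix}.

\medskip\noindent\textbf{Step 2: Upper bound.} Let $\nu$ be the next-token distribution for the decision $-1$, and draw $K$ i.i.d.\ tokens from $\nu$. By Hoeffding's inequality, with probability at least $3/4$ the signs in every interval of this sample sum to at most $\delta K/2$. If such a sample is appended to a deep window $w$, then $S_t\le\delta K$ at every step, so every decision is $-1$. Thus $\Q^K(w,\cdot)$ and $\nu^{\otimes K}$ give each such sample the same probability, and $\TV(\Q^K(w,\cdot),\nu^{\otimes K})\le1/4$.

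By Lemma~\ref{lem:deep}, every row of $\Q^{N+2K}$ dominates $c\,e^{-K\phi(\theta)}$ times a probability distribution within distance $1/4$ of $\nu^{\otimes K}$. Any two rows therefore have overlap at least $\frac c2e^{-K\phi(\theta)}$. Since $N=O(K)$, \eqref{eq:mix} gives $\tmix=O(Ke^{K\phi(\theta)})$.

\medskip\noindent\textbf{Step 3: The transformer.} The sign of a token is a register of type (i). Its average over $(i-M,i]$ at position $i\in[M,K]$ is $S_{t-(K-i)}/M$. At other positions we use any interval and disregard the result, by means of the register $\mathbf 1\{i\ge M\}$. The average over $(K-M,K]$ gives $S_t/M$ at every position. Thresholds and disjunctions over positions now decide whether $t$ is a collapse time and whether it is fast.

Averages over single positions give the previous sign and the last sign. We can therefore form the indicators of the pairs $(-1,+1)$ and $(-1,-1)$, and average them over the last $L$ positions. The sum and difference of these averages are $|D_t|/L$ and $x(D_t)/L$. The reading is found by testing whether $D_t$ is empty and comparing $x(D_t)$ with $y'|D_t|$ for each midpoint $y'$ of consecutive points of $Y$. For each value $y\in Y$ of the reading, the gate condition is a threshold on $S_t$, because $I_y$ is monotone. The decision is a Boolean function of these indicators.

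This program has $O(|Y|)$ registers. Lemma~\ref{lem:program}, with outputs $\pm\mathbf e_1$, realizes it in $\F_B$ with size independent of $K$ and $T$. \qed

\subsection{Proof of Corollary~\ref{cor:baire}}

\noindent\textbf{Step 1: Necessity.} The bounds on $\Phi$ follow from $\tmix\ge1$ and Proposition~\ref{prop:envelope}. For the model $f_K$ at temperature $\tau$, let $R_K(\tau)=\sum_{t\ge0}\bar d(t)$. We have $\bar d(t)>1/4$ for $t<\tmix$, and $\bar d(t)\le2^{-\lfloor t/\tmix\rfloor}$ for all $t$. Hence
\[
\tmix/4\le R_K(\tau)\le2\,\tmix.
\]
Each term of the series is continuous in $\tau$. The series converges locally uniformly, since $\tmix$ is locally bounded in $\tau$ by Proposition~\ref{prop:envelope}. So the functions $K^{-1}\log R_K$ are continuous, and they converge pointwise to $\Phi$.

\medskip\noindent\textbf{Step 2: Sufficiency.} Let $\Phi_n\to\Phi$ pointwise, with each $\Phi_n$ continuous. By truncation, we may assume $0\le\Phi_n(\tau)\le\log\cosh(B/\tau)$. For $n\ge2$, apply Theorem~\ref{thm:main} to $\Phi_n$ on $[1/n,n]$ with $\epsilon=1/n$. We obtain a strictly increasing sequence $K_n$ such that, for every $K\ge K_n$, some model $f_{n,K}\in\F_B$ with window $K$ satisfies
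\[
\sup_{1/n\le\tau\le n}\Big|\frac1K\log\tmix(f_{n,K},\tau)-\Phi_n(\tau)\Big|\le\frac1n.
\]
Set $f_K=f_{n,K}$ for $K_n\le K<K_{n+1}$, and choose $f_K$ arbitrarily for $K<K_2$. Then $K^{-1}\log\tmix(f_K,\tau)\to\Phi(\tau)$ for every $\tau>0$. \qed

\end{document}
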